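# The Sample Complexity of Risk-Averse Markov Decision Processes with Law-Invariant Coherent Risk Measures, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite Markov Decision Processes with discount factor $\alpha\ge 1/2$, whose costs are evaluated by nesting a law-invariant coherent risk measure and whose transition probabilities can only be sampled. We determine the number of samples needed to find a nearly optimal deterministic stationary policy, up to logarithmic factors and a constant factor in the accuracy.

For every such risk measure, either this number is infinite at small accuracies, or it is given by a one-step quantity and is attained by the rolling horizon procedure on the empirical model. The lower bound allows adaptive sampling. In general it requires a number of states polynomially large in $1/(1-\alpha)$ and in the inverse accuracy. When the risk measure gives a fixed positive weight to the mean, we obtain a closed formula valid for any number of states. Applications include the mean-semideviation and the average value-at-risk.

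## 1 Introduction

A controller observes the state of a system at discrete times, selects an action, and pays a cost which depends on the random transition that follows. In the risk-averse model of Ruszczyński [13], the expectation in the dynamic programming equation is replaced by a coherent risk measure $\sigma$.

Della Vecchia, Di Marco and Jean-Marie [4] studied two approximations of this model: the Rolling Horizon (RH) procedure, and the perturbation of its parameters. They motivate the second by observing that transition probabilities are often estimated statistically, and that one wants to know whether paying for better estimates is necessary or excessive.

Their Theorem 4.2 bounds the error by $(1-\alpha)^{-2}$ times a distance between the kernels, which is a supremum over all bounded test functions. For the expectation this is the total variation distance, which may stay large until each state-action pair has been sampled about as many times as there are states. The bound also cannot show that a given effort is necessary.

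The purpose of this work is to answer their question. With the restrictions stated in the abstract, we prove that the number of samples needed per state-action pair is the inverse square of a *critical radius*, defined from $\sigma$ in a single step. Moreover, no method is substantially better than RH on the empirical model.

The following table gives some consequences. Here $\lambda=1-\alpha$, costs are in $[0,1]$, $\bar\varepsilon$ is the absolute error allowed, $\lambda\bar\varepsilon$ is small enough, and logarithms are omitted.

| Risk measure | Samples per state-action pair |
|---|---|
| Expectation (known) | $1/(\lambda^3\bar\varepsilon^2)$ |
| Mean-semideviation of order 2, weight $\kappa\in[0,1]$ | $(\lambda+\kappa^2)/(\lambda^4\bar\varepsilon^2)$ |
| Average value-at-risk (AVaR) at level $\tau$, with at least $C/\sqrt\lambda$ states | $(\lambda+1-\tau)/(\tau\lambda^4\bar\varepsilon^2)$ |
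| Fixed proper mixture of the mean and an AVaR | $1/(\lambda^3\bar\varepsilon^2)$ |
| Entropic value-at-risk at a fixed level | $\exp\Theta\big(1/(\lambda^2\bar\varepsilon)\big)$ |

The paper is organized as follows. After a short review of the literature, Section 2 presents the model. Section 3 states the main results and bounds the error of the procedure. Section 4 evaluates the critical radius, and Section 5 proves the lower bounds. Examples are developed in Section 6, and Section 7 concludes.

In the risk-neutral case, the rate $\lambda^{-3}\bar\varepsilon^{-2}$ was found by Azar, Munos and Kappen [2]. The optimality of policies computed from the empirical model was proved, in increasing generality, by Agarwal, Kakade and Yang [1], by Li et al. [10], and by Zurek and Chen [16], who use a bracketing argument.

In the risk-averse case, simulation-based value iteration is analyzed in [15], and upper and lower bounds are available for particular families. For AVaR, Deng, Khan and Zou [5] prove the upper bound $1/(\tau^2\lambda^4\bar\varepsilon^2)$, improved when $\tau\ge\alpha$, and the lower bound $(1-\alpha\tau)/(\tau\lambda^4\bar\varepsilon^2)$. We show that the latter is attained for every $\tau$. Optimized certainty equivalents are treated in [12], the entropic risk measure in [3], and total variation and $\chi^2$ uncertainty sets in [14]. We know of no earlier matching bounds for general law-invariant coherent risk measures.

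We borrow from [1] the device of freezing the value of one state, and from [11] the use of hidden best actions in lower bounds. Expressing a minimax rate through a modulus of continuity goes back to Donoho and Liu [6]. The quadratic term in our modulus plays the role of the total variance argument of [2].

## 2 Preliminaries and Notations

### 2.1 Markov Decision Processes

We consider a model $\mathcal M=(S,A,Q,r,\alpha)$ and put $K=S\times A$. For $(s,a)\in K$, the next state $s'$ has law $Q^a(\cdot|s)$ and the cost is $r^a(s,s')$. A *policy* is a function $f:S\to A$. We write $\lambda=1-\alpha$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### 2.2 Markov Risk Measures

A coherent risk measure $\sigma$, defined on the bounded random variables of a standard atomless space, is monotone, subadditive and positively homogeneous, and satisfies $\sigma(X+m)=\sigma(X)+m$ for constants $m$. It is law invariant if $\sigma(X)$ depends only on the law of $X$. It is then monotone for the stochastic order.

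By Kusuoka's theorem [9, 8], such a measure has the form
$$\sigma=\sup_{\varphi\in\Phi}\sigma_\varphi,\qquad \sigma_\varphi(X)=\int_{-\infty}^{\infty}\big[\varphi(P(X>y))-\mathbf 1_{y<0}\big]\,dy,\tag{1}$$
where each $\varphi$ is concave and nondecreasing on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$. In particular $\sigma\ge E$. The measure is *spectral* if $\Phi$ can be taken to have one element. We define
$$g(t)=\sigma(\mathbf 1_F)=\sup_{\varphi\in\Phi}\varphi(t),\qquad\text{where }P(F)=t.$$
The function $g$ is nondecreasing, $g(t)\ge t$, and $g(t)/t$ is nonincreasing.

We also use the dual representation on a finite space. Let $Y$ take finitely many values. A probability $\nu$ on these values is *dominated* if $\nu(k)\le\sigma(k(Y))$ for every function $k$, where $\nu(k)=\int k\,d\nu$. For each given $k$, some dominated $\nu$ achieves equality.

**Assumption 1.**

(a) $S$ and $A$ are finite, with at least two elements each.

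(b) $0\le r\le1$ and $1/2\le\alpha<1$.

(c) $\sigma$ is coherent and law invariant.

(d) $g(t)\to0$ as $t\to0$.

Assumption 1 is in force throughout. Under (d), $g$ and all $\varphi\in\Phi$ are continuous on $[0,1]$. Remark 5.1 shows that (d) is necessary for learning to be possible.

We multiply all values by $\lambda$, so that they lie in $[0,1]$. Writing $\sigma_{s,a}$ for the risk of a function of $s'\sim Q^a(\cdot|s)$, the dynamic programming operators are
$$(T^fv)(s)=\sigma_{s,f(s)}(\lambda r+\alpha v),\qquad (Tv)(s)=\min_{a\in A}\sigma_{s,a}(\lambda r+\alpha v).$$

**Lemma 2.1.** *The operators $T^f$ and $T$ are monotone $\alpha$-contractions. Their fixed points $v^f$ and $v^*$ satisfy $0\le v^*\le v^f\le1$. If $Tw\le w+\lambda m$ for a constant $m$, then $v^*\le w+m$, and likewise for $T^f$ and $v^f$.*

*Proof.* The first assertions are standard [13]. For the last one, $T(w+m)=Tw+\alpha m\le w+m$, and we iterate. ∎

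The risk of the policy $f$ is $v^f/\lambda$, and the optimal risk is $v^*/\lambda$. We call $f$ *$\varepsilon$-optimal* if $v^f\le v^*+\varepsilon$. This corresponds to the absolute error $\bar\varepsilon=\varepsilon/\lambda$.

### 2.3 Sampling

An algorithm knows $S,A,r,\alpha$ and $\sigma$, but not $Q$. A *call* at $(s,a)$ returns an independent draw from $Q^a(\cdot|s)$. The algorithm may be randomized and may choose its calls adaptively.

Consider the algorithms which, for every $(r,Q)$, return an $\varepsilon$-optimal policy with probability at least $9/10$. The *sample complexity* $\mathcal N(\varepsilon)$ is the infimum, over these algorithms, of the worst-case expected number of calls.

## 3 The Empirical Rolling Horizon Procedure

### 3.1 The Procedure and the Main Results

Fix a sample size $n$ and a horizon $N$.

**ERH1** Make $n$ calls at each $(s,a)\in K$, and let $\hat Q$ be the empirical kernel.

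**ERH2** At the current state $s_t$, solve the $N$-stage problem with kernel $\hat Q$, breaking ties by a fixed rule. Let $\hat f(s_t)$ be the first action.

**ERH3** Apply $\hat f(s_t)$, observe $s_{t+1}$, and return to ERH2.

We address two questions.

**Q1** How large must $n$ be for $\hat f$ to be $\varepsilon$-optimal in the true model?

**Q2** Can another algorithm use substantially fewer samples?

Sampling errors on probabilities have a uniform size on the arcsine scale. We therefore put
$$\theta_X(y)=\arcsin\sqrt{P(X>y)}.$$
For $Y$ with values in $[-1,1]$ and $0<h\le\pi/2$, let $Y^h$ be a variable with values in $[-1,1]$ such that
$$\theta_{Y^h}(y)=\min\{\theta_Y(y)+h,\ \pi/2\},\qquad -1\le y<1.$$
For $0<\eta\le1/2$, the function $\psi_\eta(y)=y-\eta y^2$ is concave and increasing on $[-1,1]$.

**Condition $R(h,\eta)$.** *For every $Y$ with values in $[-1,1]$ and $\sigma(Y)\le0$,*
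$$\sigma\big(\psi_\eta(Y^h)\big)\le\eta\lambda .$$

In words, the additional risk created by an error of size $h$ is paid for either by the discount or by the dispersion of the transition. The condition becomes stronger as $h$ grows. The *critical radius* $h_\sigma(\eta)$ is the supremum of the $h$ for which it holds.

This radius is positive by Theorem 4.1 below. It is at most $\pi/4$, because the choice $Y=0$ gives $(1-\eta)\sin^2h\le\eta\lambda$.

**Theorem 3.1.** *Let $0<\varepsilon\le c$.*

*(a) With $h=h_\sigma(\varepsilon/5)$,*
$$\mathcal N(\varepsilon)\le C\,\frac{|K|}{h^2}\,\log\frac{|K|}{\varepsilon\lambda h},$$
*and the ERH procedure achieves this bound.*

*(b) If $|S|\ge C/(\varepsilon\lambda^{3/2})$, then, with $h=h_\sigma(C\varepsilon)$,*
$$\mathcal N(\varepsilon)\ge c\,\frac{|K|}{h^2\log(4/h)}.$$

*Proof.* Apply Theorem 3.3 at half the critical radius, and Theorem 5.2 at twice the critical radius. ∎

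We say that $\sigma$ *gives weight $b\in[0,1]$ to the mean* if $\sigma=bE+(1-b)\sigma_1$, with $\sigma_1$ coherent and law invariant. The value $b=0$ is always allowed. For $0<\varepsilon\le1$, define
$$n_b(\varepsilon)=\frac1{(\varepsilon\lambda)^2}\max\Big\{\frac{g(t)^2}{t}:\ g(t)\ge\varepsilon\lambda,\ \ b\,g(t)\le\lambda\Big\}.\tag{2}$$

**Theorem 3.2.** *Let $0<\varepsilon\le1/16$, and let $\sigma$ give weight $b$ to the mean. For all $|S|,|A|\ge2$,*
$$c\,|K|\,n_1(16\varepsilon)\le\mathcal N(\varepsilon)\le C\,|K|\,n_b(\varepsilon/20)\,\log\frac e\lambda\,\log\frac{|K|\,n_b(\varepsilon/20)}{\varepsilon\lambda}.$$
*Moreover, $n_b\le n_1/b$ if $b>0$.*

*Proof.* The lower bound is Theorem 5.1. The upper bound follows from Theorems 3.3 and 4.1 with $\eta=\varepsilon/5$. Finally, choose $t_1$ with $g(t_1)=\lambda$. If $\lambda<g(t)\le\lambda/b$, then $t>t_1$, and so $g(t)^2/t\le(\lambda/b)\,g(t_1)/t_1=g(t_1)^2/(bt_1)$. ∎

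**Remark 3.1.** Since $t_1\le\lambda$, we always have $n_1(\varepsilon)\ge1/(\lambda\varepsilon^2)$. Hence no law-invariant coherent risk measure has a better rate than the expectation. Total variation uncertainty sets can give a better rate [14], but they move mass outside the support of $Q$ and are not law invariant.

### 3.2 The Error of the Procedure

The first lemma is a classical kind of confidence band.

**Lemma 3.1.** *Let $\hat X$ have the empirical law of $n$ independent copies of $X$. With probability at least $1-2ne^{-nh^2}$, we have $|\theta_{\hat X}(y)-\theta_X(y)|\le h$ for all $y$.*

*Proof.* By Jensen's inequality, the relative entropy between the Bernoulli laws with parameters $\sin^2\theta'$ and $\sin^2\theta$ is at least $-2\log\cos(\theta'-\theta)\ge(\theta'-\theta)^2$. By Hoeffding's relative entropy bound [7, Theorem 1], an empirical frequency therefore deviates by at least $h$ on the arcsine scale, in a given direction, with probability at most $e^{-nh^2}$.

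Put $\theta_i=\arcsin\sqrt{i/n}$. Suppose that $\theta_{\hat X}(y)=\theta_i>\theta_X(y)+h$ for some $y$. Then at least $i$ samples lie in the union of the half-lines $(z,\infty)$ with $\theta_X(z)<\theta_i-h$. This fixed set has probability at most $\sin^2(\theta_i-h)$. A union bound over $i=1,\dots,n$ gives $ne^{-nh^2}$. Downward deviations are treated in the same way, with intersections of half-lines and $i=0,\dots,n-1$. ∎

**Lemma 3.2.** *Suppose that $R(h,\eta)$ holds, and write $\psi=\psi_\eta$. Let $r$ and $v$ be functions from $S$ to $[0,1]$. Consider two laws on $S$, with associated risks $\sigma'$ and $\sigma''$, under which the functions $\theta_{\lambda r+\alpha v}$ differ by at most $h$. Then*
$$\sigma''\big(\lambda r+\alpha\psi(v)\big)\le\psi\big(\sigma'(\lambda r+\alpha v)\big)+2\eta\lambda .$$

*Proof.* Put $X=\lambda r+\alpha v$, $m=\sigma'(X)$ and $k=1-2\eta m\in[0,1]$. Let $Y$ be $X-m$ under the first law. Then $\sigma(Y)=0$, and $X-m$ under the second law is stochastically smaller than $Y^h$. Since
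$$\psi(m+y)=\psi(m)+ky-\eta y^2\le\psi(m)+k\,\psi(y),$$
Condition $R(h,\eta)$ gives $\sigma''(\psi(X))\le\psi(m)+\eta\lambda$. By concavity,
$$\psi(X)\ge\lambda\psi(r)+\alpha\psi(v)\ge\lambda r+\alpha\psi(v)-\eta\lambda,$$
and the result follows. ∎

**Theorem 3.3.** *Suppose that $R(h,\eta)$ holds, and let $0<\delta<1$. If*
$$n\ge\frac2{h^2}\log\frac{8|K|}{\eta\lambda h^2\delta}\qquad\text{and}\qquad N\ge\frac1\lambda\log\frac3{\eta\lambda},$$
*then $\hat f$ is $5\eta$-optimal with probability at least $1-\delta$.*

*Proof.* Let $\hat\sigma_{s,a}$, $\hat T$ and $\hat v$ be the risks, the operator and the optimal value of the empirical model. Put $\zeta=\eta\lambda/3$, so that $\alpha^N\le\zeta$. The finite-horizon values $\hat v_j=\hat T^j0$ satisfy $0\le\hat v-\hat v_j\le\alpha^j$, and $\hat T^{\hat f}\hat v_{N-1}=\hat v_N$. Hence
$$\hat T^{\hat f}\hat v\le\hat v+\zeta.\tag{3}$$

For $s\in S$ and $z\in[0,1]$, replace coordinate $s$ of $\hat T$ by the constant $z$, and let $\hat v^{s,z}$ be the fixed point of the resulting operator. It takes values in $[0,1]$ and is independent of the samples drawn at $s$. It equals $\hat v$ when $z=\hat v(s)$. By monotonicity, $\|\hat v^{s,z}-\hat v^{s,z'}\|_\infty\le|z-z'|$.

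At each $(s,a)$, apply Lemma 3.1 to $\lambda r+\alpha v^*$. Apply it also, conditionally on the samples at the other states, to $\lambda r+\alpha\hat v^{s,z}$ for all $z\in\zeta\mathbb Z\cap[0,1]$. This makes at most $4|K|/(\eta\lambda)$ applications. Since $ne^{-nh^2}\le h^{-2}e^{-nh^2/2}$, all the bands hold with probability at least $1-\delta$. We work on this event.

Lemma 3.2, applied at a truly optimal action, gives $\hat T\psi(v^*)\le\psi(v^*)+2\eta\lambda$. By Lemma 2.1,
$$\hat v\le\psi(v^*)+2\eta\le v^*+2\eta.\tag{4}$$

Now fix $s$, put $a=\hat f(s)$, and choose $z$ in the grid such that $w=\hat v^{s,z}$ is within $\zeta$ of $\hat v$. On $[0,1]$ the function $\psi$ is increasing and 1-Lipschitz. Using Lemma 3.2 with the two laws exchanged, and then (3),
$$\begin{aligned}\sigma_{s,a}(\lambda r+\alpha\psi(\hat v))&\le\sigma_{s,a}(\lambda r+\alpha\psi(w))+\zeta\\&\le\psi\big(\hat\sigma_{s,a}(\lambda r+\alpha w)\big)+2\eta\lambda+\zeta\\&\le\psi(\hat v(s))+2\eta\lambda+3\zeta .\end{aligned}$$
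Thus $T^{\hat f}\psi(\hat v)\le\psi(\hat v)+3\eta\lambda$. Lemma 2.1 and (4) give $v^{\hat f}\le\hat v+3\eta\le v^*+5\eta$. ∎

## 4 Structural Approximations in One Step

We now estimate the critical radius. Put $\Lambda=3+\sqrt{\log(1/\lambda)}$, and for $p\in[0,1]$,
$$V(p)=\sqrt{\lambda\big(\lambda+p(1-p)\big)}.$$
We call $(t,t')$ an *$h$-pair* if $0\le\arcsin\sqrt{t'}-\arcsin\sqrt t\le h$.

**Lemma 4.1.** *Condition $R(h,\eta)$ holds if, for every $\varphi\in\Phi$ and every $h$-pair,*
$$\varphi(t')-\varphi(t)\le\frac{\eta\lambda}4+\frac\eta{2\Lambda}V(\varphi(t')).\tag{5}$$

*Proof.* Fix $\varphi$, and $Y$ with values in $[-1,1]$ and $\sigma(Y)\le0$. Let $\nu$ be the law on $[-1,1]$ with tail function $p(y)=\varphi(P(Y^h>y))$, and let $M=\nu(y^2)$. Since $\psi_\eta$ is increasing, (1) gives
$$\sigma_\varphi(\psi_\eta(Y^h))=\nu(\psi_\eta)=\sigma_\varphi(Y^h)-\eta M .$$
Writing $M$ in terms of the two tails of $\nu$, we get $M\ge2\int_{-1}^1|y|\,p(1-p)\,dy$.

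We have $V(p)\le\lambda+\sqrt{\lambda p(1-p)}$. Use $p(1-p)\le1/4$ for $|y|\le\sqrt\lambda$, and the Cauchy–Schwarz inequality with weight $|y|$ elsewhere. This gives
$$\int_{-1}^1V(p(y))\,dy\le3\lambda+\sqrt{\tfrac12\lambda M\log(1/\lambda)}\le\Lambda(\lambda+M).$$
Integrating (5) over $y$, we obtain $\sigma_\varphi(Y^h)-\sigma_\varphi(Y)\le\eta\lambda+\eta M/2$. As $\sigma_\varphi(Y)\le0$, it follows that $\sigma_\varphi(\psi_\eta(Y^h))\le\eta\lambda$. We take the supremum over $\varphi$. ∎

**Theorem 4.1.** *If $\sigma$ gives weight $b$ to the mean, then $R(h,\eta)$ holds for $h^{-2}=\Lambda^2n_b(\eta/4)$.*

*Proof.* Applying (1) to $\sigma_1$, we may assume that $1-\varphi(t)\ge b(1-t)$ for all $\varphi\in\Phi$. Put $\varepsilon=\eta/4$ and $B=n_b(\varepsilon)\varepsilon^2\lambda$, so that $h^2B=\varepsilon^2\lambda/\Lambda^2$.

Take an $h$-pair and let $p=\varphi(t')$. If $p\le\varepsilon\lambda$, then (5) is clear. Otherwise $g(t')\ge p>\varepsilon\lambda$, and
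$$\frac{p^2}{t'(\lambda+bp)}\le\frac{g(t')^2}{t'(\lambda+b\,g(t'))}\le B.\tag{6}$$
The last inequality is immediate from (2) if $b\,g(t')\le\lambda$. If not, choose $t_0<t'$ with $b\,g(t_0)=\lambda$. The middle term is then at most $g(t')/(bt')\le g(t_0)/(bt_0)=g(t_0)^2/(\lambda t_0)\le B$.

Taylor's formula for $\sin^2$ gives $t'-t\le2h\sqrt{t'(1-t')}+h^2$. By the concavity of $\varphi$ and (6),
$$\varphi(t')-\varphi(t)\le\frac p{t'}(t'-t)\le2h\sqrt{B(\lambda+bp)(1-t')}+h^2B\,\frac{\lambda+bp}{p}.$$
Since $b(1-t')\le1-p$, the first term is at most $2\varepsilon V(p)/\Lambda$. The second is at most $2h^2B/\varepsilon\le\varepsilon\lambda$. This proves (5). ∎

For spectral measures there is an explicit answer even when no weight is given to the mean. Define
$$\omega(h)=\sup_{h\text{-pairs}}\frac{g(t')-g(t)}{V(g(t'))}.$$

**Theorem 4.2.** *(a) If $\omega(h)>4\eta$, then $R(h,\eta)$ fails for some $Y$ with at most two values.*

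*(b) If $\sigma$ is spectral and $\omega(h)\le\eta/(2\Lambda)$, then $R(h,\eta)$ holds.*

*Proof.* Part (b) follows from Lemma 4.1.

For (a), take an $h$-pair such that $d=g(t')-g(t)>4\eta V(p)$, where $p=g(t')$. Let $\rho=\lambda/V(p)\le1$, and $Y=\rho(\mathbf 1_F-g(t))$ with $P(F)=t$. Then $\sigma(Y)=0$, and $Y^h$ is stochastically larger than $\rho(\mathbf 1_{F'}-g(t))$ with $P(F')=t'$. Therefore
$$\sigma(\psi_\eta(Y^h))\ge\rho d-\eta\rho^2\big(p(1-p)+d^2\big)\ge\frac{\rho d}2-\eta\lambda>\eta\lambda.\qquad∎$$

## 5 Lower Bounds

### 5.1 Hidden Actions

We write $H^2(P_0,P_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. This quantity does not increase under measurable maps. The total variation distance between the $n$-fold products of $P_0$ and $P_1$ is at most $\sqrt{nH^2}$.

**Lemma 5.1.** *Consider $M$ states, at each of which one* good *action is chosen uniformly and independently. At such a state $s$, the good action has transition law $P_0^s$ and the other actions have law $P_1^s$, where $H^2(P_0^s,P_1^s)\le\chi$. The rest of the model is fixed.*

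*If an algorithm makes at most $M|A|/(144^2\chi)$ calls in expectation, then with probability at least $1/7$ its policy misses the good action at $M/8$ or more of these states.*

*Proof.* Let $n=\lfloor1/(144\chi)\rfloor$ and $B=|A|(n+1)/12$. Fix $s$. For each action $a$, let $F_a$ be the union of two events:

- $a$ is called more than $n$ times among the first $\lfloor B\rfloor$ calls at $s$;
- the algorithm returns $a$ at $s$ after calling $(s,a)$ at most $n$ times.

The event $F_a$ depends on the draws at $(s,a)$ only through the first $n$. Its probability therefore changes by at most $\sqrt{n\chi}\le1/12$ when we pass from the case where $a$ is good to the case where all actions at $s$ have law $P_1^s$.

In any run, at most $1+|A|/12$ of the events $F_a$ occur. Averaging over $a$, the probability that $F_a$ occurs for the good action is at most $1/2+1/12+1/12=2/3$.

If the algorithm is right at $s$, either this event occurs or more than $B$ calls are made at $s$. The expected total number of calls is at most $MB/12$. By Markov's inequality, the expected fraction of right choices is at most $2/3+1/12=3/4$.

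The fraction of wrong choices thus lies in $[0,1]$ and has mean at least $1/4$. It is at least $1/8$ with probability at least $1/7$. ∎

**Theorem 5.1.** *For $0<\varepsilon\le1/16$, we have $\mathcal N(\varepsilon)\ge c|K|\,n_1(16\varepsilon)$.*

*Proof.* Let $t$ attain the maximum in $n_1(16\varepsilon)$, and let $J=\lfloor g(t)/(16\varepsilon\lambda)\rfloor\ge1$. Divide $[0,\arcsin\sqrt t]$ into $J$ intervals of equal length $h$. Then $h^2\le\pi^2/n_1(16\varepsilon)$. The endpoints of one of these intervals give an $h$-pair $(t_0,t_1)$ with $g(t_1)-g(t_0)\ge16\varepsilon\lambda$ and $g(t_1)\le\lambda$.

Let one state be absorbing with cost 1. At every other state the cost is 0, and the system either stays or moves to the absorbing state. It moves with probability $t_0$ under the good action and $t_1$ under the others.

The corresponding values are $\alpha g(t_i)/(\lambda+\alpha g(t_i))$. They differ by at least $(g(t_1)-g(t_0))/(8\lambda)\ge2\varepsilon$. The two transition laws satisfy $H^2=2-2\cos h\le h^2$. Since $1/7>1/10$, Lemma 5.1 gives the result. ∎

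**Remark 5.1.** Suppose that Assumption 1(d) fails. The same model, with $t_0=0$ and $t_1\to0$, shows that $\mathcal N(\varepsilon)=\infty$ for $\varepsilon<g(0+)/2$.

### 5.2 The General Lower Bound

We shall turn any violation of $R(h,\eta)$ into a controlled random walk. The first step is to obtain increments whose dispersion is controlled under both the good and the bad actions.

**Lemma 5.2.** *Suppose that $R(h,\eta)$ fails, and put $\gamma=\eta/160$. There exist variables $W_0,W_1$, with values in a common set of at most $9/(\eta\lambda)$ points of $[-1/8,1/8]$, and respective dominated probabilities $\nu_0,\nu_1$, such that:*

*(a) the laws of $W_0$ and $W_1$ satisfy $H^2\le Ch^2\log(4/h)$;*

*(b) $\sigma(W_0)=\nu_0(w)=0$ and $\nu_0(w^2)\le\lambda$;*

*(c) $\nu_1(w)\ge\gamma\big(\lambda+\nu_1(w^2)\big)$.*

*If the condition fails for some $Y$ with at most two values, three points suffice.*

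*Proof.* Let $Y$ violate the condition. Let $U$ have density $\phi(u)=\sin2u$ on $[0,\pi/2]$. Put $q(u)=\inf\{y\in[-1,1]:\theta_Y(y)\le u\}$ for $u\ge0$, and $q(u)=1$ for $u<0$. Then $q(U)$ and $q(U-h)$ have the laws of $Y$ and $Y^h$.

Extended by zero, $\phi$ is 2-Lipschitz. On $[0,\pi/2]$ it is at least the distance to the endpoints. Hence the laws of $U$ and $U-h$ satisfy
$$H^2\le\int_{-h}^{\pi/2}\min\{2h,\ 4h^2/\phi(u)\}\,du\le Ch^2\log(4/h).$$
The variables $W_0$ and $W_1$ will be images of $Y$ and $Y^h$ under the same map, which proves (a).

Round $Y$ and $Y^h$ down to multiples of $1/\lceil4/(\eta\lambda)\rceil$, obtaining $Y_0$ and $Y_1$. They take at most $9/(\eta\lambda)$ values in all, and at most three if $Y$ takes at most two. Since $\psi_\eta$ is 2-Lipschitz on $[-1,1]$,
$$\sigma(Y_0)\le0,\qquad\sigma(\psi_\eta(Y_1))\ge\eta\lambda/2 .$$

Let $m=-\sigma(\psi_{\eta/2}(Y_0))\in[0,5/4]$ and $z(y)=\psi_{\eta/2}(y)+m$. Choose dominated probabilities $\nu_0$ attaining $\sigma(\psi_{\eta/2}(Y_0))$ and $\nu_1$ attaining $\sigma(\psi_\eta(Y_1))$. Then $\sigma(z(Y_0))=\nu_0(z)=0$.

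As $\nu_0(y)\le0$, we have $\frac\eta2\nu_0(y^2)\le m$. Since $|\psi_{\eta/2}(y)|\le\frac54|y|$,
$$\nu_0(z^2)\le\nu_0(\psi_{\eta/2}^2)\le2\nu_0(y^2)\le4m/\eta .$$
Put $L=\lambda+4m/\eta$. Using $z^2\le4y^2+3m$, we get
$$\nu_1(z)\ge\frac{\eta\lambda}2+\frac\eta2\nu_1(y^2)+m\ge\frac\eta8\big(L+\nu_1(z^2)\big).$$

Set $W_i=\rho\,z(Y_i)$ with $\rho=\frac1{20}\sqrt{\lambda/L}$, and transport $\nu_i$ by the same map. Then $|W_i|\le1/8$ and (b) holds. Part (c) follows from $\rho L\ge\lambda/20$ and $\rho\le1$. ∎

**Theorem 5.2.** *Suppose that $R(h,\eta)$ fails and that $|S|\ge C/(\eta\lambda^{3/2})$. Then*
$$\mathcal N(c\eta)\ge c\,\frac{|K|}{h^2\log(4/h)}.$$
*If the condition fails for some $Y$ with at most two values, it suffices that $|S|\ge C/\sqrt\lambda$.*

*Proof.* Put $\Gamma=384\cdot256$. Let $\Delta$ be the largest power of $1/2$ not exceeding $\min\{1/16,\Gamma\sqrt\lambda\}$. Let $G=\Delta\mathbb Z\cap[0,1]$ and $G^\circ=G\cap(1/4,3/4)$.

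*The model.* Each state has a *position* in $[0,1]$, which is also its cost. There are four kinds of states, and actions matter only at the second kind.

1. There is a *hub* at each $x\in G$. It is absorbing if $x\notin G^\circ$. Otherwise it leads uniformly to one of $k$ decision states with position $x$.
2. A *decision state* at $x$ leads to the landing state $(x,w)$, whose position is $x+w$. The increment $w$ has the law of $W_0$ under the good action, and that of $W_1$ under the others.
3. A *landing state* at $z\in[y,y+\Delta)$, with $y\in G$, leads to the relay at $y+\Delta$ with a probability $t$ such that $g(t)=(z-y)/\Delta$. Otherwise it leads to the relay at $y$.
4. A *relay* at $y\in G\cap[1/8,7/8]$ leads to the hub at $y+\Delta$ with a probability $t$ such that $g(t)=1/2$. Otherwise it leads to the hub at $y-\Delta$.

We have $|G|\le C/\sqrt\lambda$. Under either hypothesis on $|S|$, we can choose $k$ so that at least $|S|/4$ states are decision states. Unused states are absorbing, with position 0.

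Since $\sigma(W_0)=0<\sigma(W_1)$, the position solves the optimality equation. It therefore equals $v^*$.

By Lemmas 5.1 and 5.2(a), it suffices to show that a policy $f$ which is wrong at one eighth or more of the decision states loses more than $c\eta$ at some state. At a wrong decision state, $v^f-v^*\ge\alpha\sigma(W_1)\ge\gamma\lambda/2$. This settles the case $\Gamma\sqrt\lambda\ge1/16$. We may thus assume that
$$\tfrac12\Gamma\sqrt\lambda<\Delta\le\Gamma\sqrt\lambda .$$

Let $\beta(x)$ be the fraction of wrong decision states at position $x$, and let $B=\{x\in G^\circ:\beta(x)\ge1/16\}$. Then $|B|\ge|G^\circ|/16$. An adaptive algorithm can influence the location of $B$, so we build a comparison function which depends on it.

*A comparison function.* Put $\xi=\gamma/(512\Gamma^2)$ and
$$Du(x)=\frac{u(x+\Delta)+u(x-\Delta)-2u(x)}{\Delta^2}.$$
Let $\tilde u$ vanish at $1/4$ and $3/4$, and solve $D\tilde u=\xi\,(1/256-2\cdot\mathbf 1_B)$ on $G^\circ$.

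Let $d(y)$ be the distance from $y$ to $\{1/4,3/4\}$. Summation by parts gives $\tilde u(1/2)=-\frac\Delta2\sum_{y\in G^\circ}d(y)D\tilde u(y)$. Moreover,
$$\Delta\sum_{G^\circ}d=\frac1{16},\qquad \sum_Bd\ge\frac{\Delta|B|^2}4,\qquad \Delta|G^\circ|\ge\frac7{16}.$$
Hence
$$\tilde u(1/2)\ge\frac\xi{256}\Big(\frac{49}{1024}-\frac1{32}\Big)\ge2^{-14}\xi.\tag{7}$$

Let $u=\max\{\tilde u,0\}$, extended by zero to $\Delta\mathbb Z$. Since $|D\tilde u|\le2\xi$, the function $u$ is $\xi$-Lipschitz and $0\le u\le\xi$. Where $u>0$ we have $Du\ge D\tilde u$, and elsewhere $Du\ge0$. In particular, $Du\ge-2\xi$ everywhere.

Let $\bar u(y)=\frac12(u(y+\Delta)+u(y-\Delta))$, interpolated linearly between grid points. For $x\in G$, the sequence $y\mapsto\bar u(y)+\xi(y-x)^2$ is convex on the grid. The linear interpolation of $w^2$ on $\Delta\mathbb Z$ is at most $w^2+\Delta|w|\le\Gamma(\lambda+w^2)$. Therefore
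$$\bar u(x+w)\ge\bar u(x)+\ell w-\xi\Gamma(\lambda+w^2),\tag{8}$$
where $\ell$ is the central difference quotient of $\bar u$ at $x$, and $|\ell|\le\xi$.

*The comparison.* Let $\mu$ be the maximum of $x+u(x)-v^f$ over the hubs. By (7), it suffices to prove that $\mu\le0$. Suppose that $\mu>0$ is attained at $x$. Since $v^f\ge v^*$, we have $u(x)>0$, and so $x\in G^\circ$.

For a transition with two outcomes of probabilities $t$ and $1-t$, the weights $g(t)$ and $1-g(t)$ form a dominated probability. It follows that $v^f\ge y+\alpha(\bar u(y)-\mu)$ at a relay, and then $v^f\ge z+\alpha^2(\bar u(z)-\mu)$ at a landing state.

At a decision state with position $x$ where $f$ produces the increment $W_i$, inequality (8) gives
$$v^f\ge x+\alpha^3(\bar u(x)-\mu)+\alpha\Big[(1+\alpha^2\ell)\,\nu_i(w)-\xi\Gamma\big(\lambda+\nu_i(w^2)\big)\Big].$$
By Lemma 5.2, the bracket is at least $-2\Gamma\xi\lambda$ for $i=0$, and at least $\gamma\lambda/4$ for $i=1$.

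At the hub $x$ we use $\sigma\ge E$ and $\alpha\ge1/2$, and obtain
$$x+u(x)-\mu\ge x+\alpha^4(\bar u(x)-\mu)+\frac{\beta(x)\gamma\lambda}{16}-2\Gamma\xi\lambda .$$
Now $\bar u(x)=u(x)+\frac12\Delta^2Du(x)$ and $(1-\alpha^4)u(x)\le4\lambda\xi$. Thus
$$0>-(1-\alpha^4)\mu\ge\frac{\alpha^4\Delta^2}2Du(x)+\frac{\beta(x)\gamma\lambda}{16}-3\Gamma\xi\lambda.\tag{9}$$

If $x\notin B$, then $Du(x)\ge\xi/256$, and the first term on the right is at least $\Gamma^2\xi\lambda/(128\cdot256)=3\Gamma\xi\lambda$.

If $x\in B$, the first term is at least $-\Gamma^2\xi\lambda$, and the second is at least $\gamma\lambda/256=2\Gamma^2\xi\lambda$.

In both cases the right-hand side of (9) is nonnegative, a contradiction. ∎

## 6 Examples

In this section $\varepsilon$ is small enough. The sign $\asymp$ denotes equality up to constant factors, and $\approx$ also allows the logarithmic factors of Theorems 3.1 and 3.2.

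**Mean-semideviation.** Let $\sigma(X)=EX+\kappa\|(X-EX)_+\|_p$, with $\kappa\in[0,1]$ and $1\le p<\infty$. The maintenance example of [4] uses $p=2$. This measure gives weight $1-\kappa$ to the mean, and $g(t)=t+\kappa(1-t)t^{1/p}$.

If $g(t)=y\le1/2$, then $1/t\asymp1/y+(\kappa/y)^p$, with constants depending on $p$. Formula (2) and Theorem 3.2 give
$$\mathcal N(\varepsilon)\approx|K|\left(\frac1{\lambda\varepsilon^2}+\frac{\kappa^p}{\lambda^p\,\varepsilon^{\max\{2,p\}}}\right)\tag{10}$$
for all $|S|,|A|\ge2$, when $\kappa$ is bounded away from 1.

For $p\ge2$, (10) holds uniformly in $\kappa\in[0,1]$. Indeed, $g(t)\le2t^{1/p}$ gives $n_0(\varepsilon)\le(2/(\varepsilon\lambda))^p$, which covers $\kappa\ge1/2$. For $p=2$, the risk-neutral rate is thus preserved as long as $\kappa$ is at most of order $\sqrt{1-\alpha}$.

**Bounded densities.** Suppose that $\sigma$ gives weight $b>0$ to the mean and that $g(t)\le Lt$. Then
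$$\frac1{\lambda\varepsilon^2}\le n_1(\varepsilon)\le n_b(\varepsilon)\le\frac L{b\lambda\varepsilon^2}.$$
Such a measure has the risk-neutral rate. This applies to every fixed mixture $(1-\kappa)E+\kappa\,\mathrm{AVaR}_\tau$ with $\kappa<1$, where $\mathrm{AVaR}_\tau$ is the average of the worst fraction $\tau$ of the outcomes.

**Average value-at-risk.** We now follow the same mixture as $\kappa$ approaches 1. For $|S|\ge C/\sqrt\lambda$, and uniformly in $\kappa\in[1/2,1]$ and $\tau\in(0,1]$,
$$\mathcal N(\varepsilon)\approx\frac{|K|\,I}{\lambda\varepsilon^2},\qquad I=\frac{\lambda+1-\tau}{\tau(\lambda+m)},\qquad m=(1-\kappa)(1-\tau).\tag{11}$$
The upper bound holds for every $|S|$.

To prove this, note that the measure is spectral, with $g(t)=(1-\kappa)t+\kappa\min\{1,t/\tau\}$. On $[0,\tau]$ the slope of $g$ lies between $\max\{1,1/(2\tau)\}$ and $1/\tau$. On this interval $1-g\ge m$ and $1-t\le(1-\tau)+(1-g)$, so that
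$$t(1-t)g'(t)^2\le\frac{g(t)(1-t)}\tau\le2I\big(\lambda+g(t)(1-g(t))\big).$$
For $t>\tau$ the left-hand side is at most $g(t)(1-g(t))$, so the final bound holds there too.

For an $h$-pair, put $d=g(t')-g(t)$ and $q=g(t')$. Integrating the derivative of $g(\sin^2\theta)$ gives $d^2\le8Ih^2(\lambda+q(1-q)+d)$. Hence $x=d/V(q)$ satisfies $x^2\le8(Ih^2/\lambda)(1+x)$. It follows that $\omega(h)\le Ch\sqrt{I/\lambda}$ when $Ih^2\le\lambda$.

Conversely, $\sin^2\theta-\sin^2(\theta-h)\ge\frac12\sin h\,\sin2\theta$ for $h\le\theta\le\pi/2$. Taking $t'=\tau/2$ and then $t'=\tau$, we obtain, for $h\le\sqrt{\tau/2}$,
$$\omega(h)^2\ge\frac{c\,h^2}{\tau\lambda}\Big(1+\frac{1-\tau}{\lambda+m}\Big)\ge\frac{c\,h^2I}\lambda.$$
Since $I\ge1/\tau$, both estimates apply when $h$ is at most a constant times $\varepsilon\sqrt{\lambda/I}$. Theorems 3.3, 4.2 and 5.2 now give (11).

For $\kappa=1$, (11) has the order of the lower bound of [5]. For fixed $\tau<1$, it also shows that a weight $1-\kappa$ on the mean replaces the additional factor $1/\lambda$ of AVaR by $1/(\lambda+1-\kappa)$.

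**Entropic value-at-risk.** Let $\sigma$ be the largest expectation over a relative entropy ball of fixed radius $\rho>0$. Then $g(t)\sim\rho/\log(1/t)$ as $t\to0$. If $t$ is the least solution of $g(t)=\varepsilon\lambda$, then
$$1/t\le n_1(\varepsilon)\le n_0(\varepsilon)\le1/(t\varepsilon^2\lambda^2).$$
By Theorem 3.2, up to a factor $\log|K|$, the number of samples per pair is $\exp\Theta(\rho/(\varepsilon\lambda))$ as $\varepsilon\lambda\to0$.

## 7 Concluding Remarks

We have studied how many observations of its transitions a risk-averse MDP requires. In Section 3, a one-step condition on the risk measure was shown to control the error of the RH procedure on the empirical model. In Section 4 this condition was made explicit for spectral measures and for measures which give weight to the mean. In Section 5 we proved that its failure produces models which are hard for every algorithm, provided there are enough states.

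The bounds differ by logarithmic factors and by a constant factor in the accuracy, and the latter matters when the rate is exponential. For an arbitrary risk measure, we do not determine the sample complexity below the number of states required in Theorem 3.1(b). The lower bounds concern the computation of a policy, not the estimation of the value alone. Finally, the proofs use positive homogeneity, so they do not cover general convex risk measures such as those of [3, 12].
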